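\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\BRE}{\textsf{BRE}}
\newcommand{\Opt}{\textsf{Opt}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{How Much Randomization Does a Minimax Experiment Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sudijono, Dobriban and Tchetgen Tchetgen showed that the minimax risk for the sample average treatment effect of $n$ units with binary outcomes is $n^{-1}-K_An^{-4/3}+o(n^{-4/3})$, where $K_A$ is an Airy constant. Their optimal design randomizes over all $2^{n-1}$ splits of the units into two groups. We ask how many splits are needed. If only $m\le n$ are allowed and $n$ is a Hadamard order, the minimax risk over all designs and estimators is exactly $(1+\sqrt m)^{-2}$. In particular, $n$ splits give no $n^{-4/3}$ improvement. The whole improvement appears just afterwards: $n+(K_A-o(1))n^{2/3}$ splits are necessary for second-order minimaxity, and $n+n^{2/3}\log^5n$ are sufficient. Sufficiency requires a new estimator, which uses placebo estimates computed from the splits that were not drawn. With $\lambda n$ splits, the known minimax estimator retains at most the fraction $1-1/\lambda$ of the Airy term.
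\end{abstract}

\section{Introduction}

Randomization protects an experiment against unfavorable configurations of potential outcomes. Textbook designs obtain this protection by drawing from exponentially many assignments, but there is a long tradition of drawing from a short list instead \cite{youden,bailey}. A short list can be inspected and published in advance, and its randomization distribution can be enumerated. It is natural to ask how short the list can be before the protection weakens.

Recent work makes it possible to ask this sharply. For bounded outcomes, Bernoulli randomization with a nonlinear shrinkage estimator is minimax among all designs and estimators \cite{sdt,hull}, and the minimax risk is known to second order \cite{sdt}. The leading term needs only pairwise independent assignments. The second term is the gain from nonlinear shrinkage, and its derivation uses full independence. In this paper we determine how large a design must be to achieve that gain. Counting an assignment and its mirror image once, the answer is $n+n^{2/3+o(1)}$.

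\subsection{Main Results}

There are $n$ units with fixed potential outcomes $\mathcal P=\{Y_i(1),Y_i(0)\}_{i=1}^n$, and the estimand is $\tau=n^{-1}\sum_i(Y_i(1)-Y_i(0))$. A \emph{design} is a law $\mathcal A$ for the treatment vector $A\in\{0,1\}^n$. We observe $A$ and $Y_i=Y_i(A_i)$. A \emph{procedure} is a design together with an estimator $\hat\tau(A,Y)$. A \emph{split} is an unordered pair $\{A,\ind-A\}$, that is, a division of the units into two groups that does not say which group is treated. We study
\[
\fR_{n,m}:=\inf_{\mathcal A,\hat\tau}\ \max_{\mathcal P\in\{0,1\}^{2n}}\E\big[(\hat\tau-\tau)^2\big],
\]
where $\mathcal A$ ranges over designs that give positive probability to at most $m$ splits. The probabilities and the estimator are unrestricted. For $m\ge2^{n-1}$ this is the minimax risk $\fR_n^*$ of \cite{sdt}, where it is shown that
\begin{equation}\label{eq:airy}
\fR_n^*=\frac1n-\frac{K_A}{n^{4/3}}+o(n^{-4/3}),\qquad K_A=-4^{1/3}a_1'\approx1.617.
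\end{equation}
Here $a_1'$ is the largest zero of $\Ai'$. A sequence of procedures is \emph{second-order minimax} if its maximum risk has the expansion \eqref{eq:airy}.

Sections \ref{sec:few} and \ref{sec:threshold} show that
\begin{equation}\label{eq:regimes}
\fR_{n,m}=
\begin{cases}
m^{-1}+O(m^{-11/8}) & \text{if } m\le n,\\
n^{-1}+o(n^{-4/3}) & \text{if } n\le m\le n+o(n^{2/3}),\\
n^{-1}-K_An^{-4/3}+o(n^{-4/3}) & \text{if } m\ge n+n^{2/3}\log^5n.
\end{cases}
\end{equation}
In the first regime, $\fR_{n,m}=(1+\sqrt m)^{-2}$ exactly whenever a Hadamard matrix of order $n$ exists. The third regime is our main result. The design that attains it has $\log_2n+1+o(1)$ bits of entropy, compared with $n$ bits for the Bernoulli$(1/2)$ design (\BRE).

This cannot be achieved by changing only the design. The minimax estimator \Opt\ of \cite{sdt} is a function of one count, the number of treated successes plus control failures. Section \ref{sec:count} shows that a function of this count can be second-order minimax if and only if $m/n\to\infty$. Under \BRE\ nothing beyond the count is needed, but near the threshold the rest of the data is essential.

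\subsection{Related Work}

The closest papers are those of Sudijono, Dobriban and Tchetgen Tchetgen \cite{sdt} and Hull \cite{hull}. From the first we take \eqref{eq:airy} and the Airy shrinkage function. Hull \cite[Proposition 2]{hull} proves that \emph{affine} estimators have maximum risk at least $(1+\sqrt r)^{-2}$, where $r$ is the rank of the second-moment matrix of the assignment signs. He shows that this is attained when the signs are centered and the matrix is a multiple of a projection. The upper bound in our Theorem \ref{thm:few} is his calculation. The lower bound, which covers all estimators, appears to be new. Hull also determines the unrestricted cost of paired randomization and proves that exact balance is strictly suboptimal. Joint minimaxity under interference is studied in \cite{khs,ka}.

The size of a design has been studied for fixed estimators. Kallus \cite{kallus} shows that minimax variance generally requires randomizing over more than one split. Krieger et al.\ \cite{krieger} relate the power of the randomization test to the number of mirrored pairs of assignments and their correlations. Nordin and Schultzberg \cite{nordin} study how restricting a design affects the error of the difference in means. Hadamard matrices are a known source of small valid randomization schemes \cite{bailey}. We know of no earlier second-order result for designs of limited size.

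Our construction uses Paley's matrices \cite{paley} and the restricted isometry theorem of Rudelson and Vershynin \cite{rv}. One step follows the decoupling approach to random submatrices \cite{tropp08}, and another is the Hal\'asz--Montgomery argument for counting large values.

\section{Exact Risk with Few Splits}\label{sec:few}

We allow outcomes in $[0,1]$. All lower bounds below use only binary configurations, and all upper bounds hold on $[0,1]^{2n}$, so the results apply to both models. Put
\[
a_i=2A_i-1,\qquad \Delta_i=Y_i(1)-Y_i(0),\qquad u_i=Y_i(1)+Y_i(0)-1 .
\]
Then $|u_i|+|\Delta_i|\le1$. The data are equivalent to $(a,z)$, where $z_i=a_i(2Y_i-1)=\Delta_i+a_iu_i$. Write
\[
\theta=n\tau,\qquad U=\langle a,u\rangle,\qquad X=\sum_iz_i=\theta+U,\qquad D=n-\|u\|^2 .
\]
Unmarked norms are Euclidean or operator norms. The statistic $X/n$ is the centered Horvitz--Thompson estimator, and $(X+n)/2$ is the count mentioned above. Since $1-u_i^2\ge|\Delta_i|$,
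\begin{equation}\label{eq:D}
\max\{|\theta|,\|\Delta\|^2\}\le\|\Delta\|_1\le D\le n .
\end{equation}
The \emph{mirror design} of a sign matrix with $m$ rows and $n$ columns draws a uniform row index $J$ and an independent fair sign $\sigma$, and sets $a$ equal to $\sigma$ times row $J$. It uses at most $m$ splits.

\begin{theorem}[Minimax risk with few splits]\label{thm:few}
For all $n$ and $m$,
\[
\fR_{n,m}\ge(1+\sqrt m)^{-2}.
\]
Equality holds if $m\le n$ and a Hadamard matrix of order $n$ exists. In that case the mirror design of any $m$ of its rows, with the estimator $\frac{\sqrt m}{1+\sqrt m}\frac Xn$, is minimax. For arbitrary $m\le n$, we have $\fR_{n,m}=m^{-1}+O(m^{-11/8})$ with an absolute implied constant.
\end{theorem}

The lower bound comes from a single ambiguity. If every treated unit succeeds and every control fails, then either $\tau=1$, or the treatment may do nothing and the drawn split happens to separate the successes from the failures. With $m$ splits, the second explanation cannot be made too unlikely.

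\begin{corollary}\label{cor:necessary}
Second-order minimaxity requires $m\ge n+(K_A-o(1))n^{2/3}$ splits. If $n\le m\le n+o(n^{2/3})$, then $\fR_{n,m}=n^{-1}+o(n^{-4/3})$.
\end{corollary}

\begin{remark}[On affine estimators]
The value $(1+\sqrt n)^{-2}$ is the minimax risk of affine estimators over all designs \cite{hull}. At Hadamard orders, Theorem \ref{thm:few} identifies it with the minimax risk of all estimators over designs with $n$ splits. The number of splits cannot be replaced by the rank here, since \BRE\ has rank $n$ and attains \eqref{eq:airy}.
\end{remark}

\section{Analysis of the Threshold}\label{sec:threshold}

The excess $m-n$ required by Corollary \ref{cor:necessary} is also sufficient, up to a logarithmic factor.

\begin{theorem}[Second-order minimaxity near the threshold]\label{thm:main}
As $n\to\infty$, uniformly over $m\ge n+n^{2/3}\log^5n$,
\[
\fR_{n,m}=\frac1n-\frac{K_A}{n^{4/3}}+o(n^{-4/3}).
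\]
\end{theorem}

We first explain the idea informally. Set $\ell=n^{1/3}$ and
\[
\phi_A(t)=\Ai\big(4^{-1/3}(|t|-K_A)\big),\qquad h_A=-2\phi_A'/\phi_A,\qquad h(x)=\ell\,h_A(x/\ell^2).
\]
The \emph{Airy rule} $(X-h(X))/n$ is second-order minimax under \BRE\ \cite{sdt}. Near $\theta=0$ it reduces errors smaller than $\ell^2$ by a fraction of order $1/\ell$, and it reduces much larger errors by a smaller fraction. Under \BRE\ the large errors are negligible. In a small design they can carry almost all the variance. For example, if $u$ is a row of a mirror design, then $|U|=n$ with probability at least $1/m$.

The remedy is that such a configuration leaves a trace whichever split is drawn. Let $H$ be a Hadamard matrix of order $m$. Choose disjoint sets of columns $N$ and $B$, of sizes $n$ and $d$. Label the units by $N$, and use the mirror design of the submatrix $H_N$. For each row $k$, define the \emph{placebo statistic}
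\[
X_k=\sum_{i\in N}\sigma H_{ki}(2Y_i-1).
\]
This is the statistic $X$ computed as if row $k$ had been drawn, so $X_J=X$. The unused columns impose linear constraints on these statistics. With
\[
P=d^{-1}H_BH_B^\top,\qquad Q=P-\Id,
\]
the matrix $Q$ has zero diagonal and $PH_N=0$. Hence
\begin{equation}\label{eq:identity}
X=-\sum_{k\ne J}Q_{Jk}X_k .
\end{equation}
Shrinking the whole sum by the fraction $1/\ell$ would create too much bias. We shrink only its large terms. These account for the variance that the Airy rule misses. A constant treatment effect, in contrast, is spread thinly across the sum and is hardly affected.

To make this precise, let
\begin{equation}\label{eq:parameters}
d=\lfloor\tfrac12\ell^2\log^5n\rfloor,\qquad \delta=(\log n)^{-1/4},\qquad M=\sqrt\delta\,\ell^{1/4}.
\end{equation}
Let $H$ be a Paley matrix of order $m\in[n+d,n+2d]$, which exists for large $n$ by Lemma \ref{lem:paley}. Let $B$ be any set satisfying Lemma \ref{lem:B}; a fraction $1-o(1)$ of the sets of size $d$ do. Let $N$ be any $n$ of the other columns. These choices are fixed, and the worst-case configuration may depend on them. Distinct rows of $H_N$ have inner product at most $m-n<n$ in absolute value, so $A$ determines $(J,\sigma)$.

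Fix $\varepsilon\in(0,1)$ and a smooth odd function $g$ such that $vg(v)\ge0$ everywhere, $g(v)=0$ for $|v|\le2\varepsilon$, and $g(v)=v$ for $|v|\ge3\varepsilon$. With $\clip$ denoting projection onto $[-M,M]$, define
\begin{equation}\label{eq:estimator}
V=\ell\,\clip\Big(\sum_kQ_{Jk}\,g(X_k/\ell^2)\Big),\qquad
\hat\tau_\varepsilon=\frac{X-(1-\varepsilon)h(X)+V}{n}.
\end{equation}

\begin{theorem}[Risk of the corrected rule]\label{thm:procedure}
For each fixed $\varepsilon$ and all sufficiently large $n$, this procedure satisfies
\[
\sup_{\mathcal P\in[0,1]^{2n}}\E\big[(\hat\tau_\varepsilon-\tau)^2\big]\le\frac1n-\frac{K_A-7\varepsilon}{n^{4/3}} .
\]
\end{theorem}

The main difficulty is that heterogeneous effects also move the placebo statistics, and can be chosen to mislead $V$. By \eqref{eq:D}, however, effects reduce the variance $n-D$ of $U$. The proof shows that the harm they do through $V$ is $o(\ell^2+D)$, which this reduction absorbs. This is where we need a Paley matrix. In a Sylvester matrix, the products of pairs of rows coincide in large classes, so one pattern of effects can produce a large placebo statistic under every split. In a Paley matrix these products are nearly orthogonal.

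\section{Comparison to Count-Based Estimators}\label{sec:count}

Call an estimator \emph{count-based} if it is a function of $X$ alone. For binary outcomes, both \Opt\ and the Airy rule are count-based. The next result measures what they lose in a design of linear size.

\begin{theorem}[Count-based estimators with $\lambda n$ splits]\label{thm:count}
Let $m/n\to\lambda\in(1,\infty)$. Let $f_n(X)$ be count-based estimators that are second-order minimax under \BRE. Under any designs with at most $m$ splits,
\[
\max_{\mathcal P\in\{0,1\}^{2n}}\E\big[(f_n(X)-\tau)^2\big]\ge\frac1n-\Big(1-\frac1\lambda\Big)\frac{K_A}{n^{4/3}}+o(n^{-4/3}).
\]
For the Airy rule, there are designs with at most $m$ splits that attain equality.
\end{theorem}

Thus with $2n$ splits and the best design, the Airy rule keeps exactly half of its gain, while Theorem \ref{thm:main} keeps all of it. Choosing another function of the count does not close the gap.

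\begin{corollary}\label{cor:count}
There are second-order minimax procedures with count-based estimators and at most $m_n$ splits if and only if $m_n/n\to\infty$.
\end{corollary}

\section{Discussion}

The two terms of \eqref{eq:airy} need almost the same amount of randomization. The first needs $(1+o(1))n$ splits. The second is absent at $n$ splits and fully available after $n^{2/3+o(1)}$ more, provided the estimator uses the splits that were not drawn.

Our results do not determine the second-order constant inside the window left by \eqref{eq:regimes}, and we do not know whether a logarithmic factor is necessary. They also do not determine the number of splits needed for exact equality $\fR_{n,m}=\fR_n^*$. Finally, the tuning in \eqref{eq:parameters} is asymptotic and is not a recommendation for small trials. The procedure in Theorem \ref{thm:few}, on the other hand, is explicit and exactly optimal in finite samples.

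\begin{thebibliography}{99}

\bibitem{bailey} R.~A. Bailey and P.~R. Nelson. Hadamard randomization: a valid restriction of random permuted blocks. \emph{Biometrical Journal}, 45:554--560, 2003.

\bibitem{bhp} R.~C. Baker, G.~Harman and J.~Pintz. The exceptional set for Goldbach's problem in short intervals. In \emph{Sieve Methods, Exponential Sums, and their Applications in Number Theory}, pages 1--54. Cambridge University Press, 1997.

\bibitem{hull} P.~Hull. Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812, version of December 2026.

\bibitem{kallus} N.~Kallus. On the optimality of randomization in experimental design: how to randomize for minimax variance and design-based inference. \emph{Journal of the Royal Statistical Society, Series B}, 83:404--409, 2021.

\bibitem{khs} V.~Kandiros, C.~Harshaw and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

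\bibitem{ka} V.~Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

\bibitem{krieger} A.~M. Krieger, D.~Azriel, M.~Sklar and A.~Kapelner. Improving the power of the randomization test. arXiv:2008.05980, 2020.

\bibitem{ln} R.~Lidl and H.~Niederreiter. \emph{Finite Fields}. Cambridge University Press, second edition, 1997.

\bibitem{nordin} M.~Nordin and M.~Schultzberg. Properties of restricted randomization with implications for experimental design. arXiv:2006.14888, 2020.

\bibitem{paley} R.~E.~A.~C. Paley. On orthogonal matrices. \emph{Journal of Mathematics and Physics}, 12:311--320, 1933.

\bibitem{pps} A.~Perelli, J.~Pintz and S.~Salerno. Bombieri's theorem in short intervals. \emph{Annali della Scuola Normale Superiore di Pisa}, 11:529--539, 1984.

\bibitem{rv} M.~Rudelson and R.~Vershynin. Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. In \emph{40th Annual Conference on Information Sciences and Systems}, 2006. arXiv:math/0602559.

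\bibitem{sdt} T.~Sudijono, E.~Dobriban and E.~Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.

\bibitem{tropp08} J.~A. Tropp. Norms of random submatrices and sparse approximation. \emph{Comptes Rendus Math\'ematique}, 346:1271--1274, 2008.

\bibitem{tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{youden} W.~J. Youden. Randomization and experimentation. \emph{Technometrics}, 14:13--22, 1972.

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:few}}

\begin{proof}[Proof of Theorem \ref{thm:few}]
\emph{Lower bound.} Consider a procedure with maximum risk $R$ and splits $\{\pm a^j\}$, at most $m$ in number. Regard its estimator as a function of $(a,z)$, and put
\[
f(a)=\tfrac12\{\hat\tau(a,\ind)-\hat\tau(a,-\ind)\}.
\]
Under the two configurations $\Delta=\pm\ind$, we have $z=\pm\ind$ and $\tau=\pm1$. Averaging their risks and using convexity gives $\E(1-f(a))^2\le R$.

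Next take the two configurations $\Delta=0$, $u=\pm a^j$. Both have $\tau=0$. When $a\in\{\pm a^j\}$, one of them produces $z=\ind$ and the other produces $z=-\ind$. Averaging gives $\E[f(a)^2;\,a\in\{\pm a^j\}]\le R$. Summing over $j$ gives $\E f(a)^2\le mR$. By the triangle inequality in $L^2$, we conclude that $1\le\sqrt R+\sqrt{mR}$.

\medskip\noindent\emph{Upper bound.} Let $m\le n\le n'$, where $n'$ is a Hadamard order, and use the mirror design of an $m\times n$ submatrix. Set $\mu=mn/n'$. Then $\E U=0$, and by \eqref{eq:D},
\[
\E U^2\le n'\|u\|^2/m\le n^2(1-|\tau|)/\mu .
\]
The estimator $\frac{\sqrt\mu}{1+\sqrt\mu}\frac Xn$ therefore has risk
\[
\frac{\tau^2+\mu\,\E U^2/n^2}{(1+\sqrt\mu)^2}\le\frac{\tau^2+1-|\tau|}{(1+\sqrt\mu)^2}\le\frac1{(1+\sqrt\mu)^2}.
\]
Taking $n'=n$ proves the equality. In general, Lemma \ref{lem:paley} provides $n'=n+O(n^{5/8})$. Then $1/\mu=m^{-1}(1+O(n^{-3/8}))$, which together with the lower bound proves the last claim.
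\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:necessary}]
By the lower bound, second-order minimaxity forces $(1+\sqrt m)^2\ge n+(K_A-o(1))n^{2/3}$. This gives the first claim. The second follows from $(1+\sqrt m)^{-2}\le\fR_{n,m}\le\fR_{n,n}=n^{-1}+O(n^{-11/8})$.
\end{proof}

\section{Proofs for Section \ref{sec:threshold}}

We bound the risk of the Airy rule under general noise, then choose $B$, and then analyze $V$. Throughout, $n$ is sufficiently large. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\varepsilon$ and $g$, but not on $n$ or the configuration.

\subsection{The Airy Rule under General Noise}

We use the following facts from \cite[Appendix C]{sdt}. The function $\phi_A$ is positive, even and $C^2$, and $\phi_A$ and $\phi_A'$ decay faster than exponentially. The function $h_A$ is odd, $h_A'$ is Lipschitz and tends to zero at infinity, and
\begin{equation}\label{eq:riccati}
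h_A(t)^2-2h_A'(t)=|t|-K_A .
\end{equation}
On $(0,\infty)$, differentiation gives $h_A''=h_Ah_A'-\frac12$ and then $(h_A''\phi_A^2)'=(h_A')^2\phi_A^2\ge0$. Since $h_A''\phi_A^2\to0$ at infinity, $h_A''\le0$. Thus $h_A$ is concave on $[0,\infty)$, and $h_A'$ decreases there from $K_A/2$ to $0$. It follows that, for $t\ne0$,
\begin{equation}\label{eq:hfacts}
0\le h_A'\le K_A/2,\qquad |h_A''|\le\tfrac12,\qquad |(h_A^2)'|\le1 .
\end{equation}
In particular, $h^2$ is $1$-Lipschitz and $h(x)^2\le|x|$.

\begin{lemma}\label{lem:airy}
Suppose $\E U=0$, $\E U^2=n-D$ and $|\theta|\le D\le n$. Put $\Lambda=\ell^{-1}\E[U^2\min\{K_A,|U|/\ell^2\}]$. For $\alpha\in[0,1]$ and $n\ge5$,
\[
\E\big(U-\alpha h(\theta+U)\big)^2\le n-\alpha K_A\ell^2-(1-\alpha)D+\Lambda+3\sqrt n .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hfacts}, $2h'(\theta+sU)\ge2h'(\theta)-\ell^{-1}\min\{K_A,|U|/\ell^2\}$ for $s\in[0,1]$. Since $\E U=0$,
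\[
2\E[Uh(\theta+U)]=2\E\big[U\{h(\theta+U)-h(\theta)\}\big]\ge2(n-D)h'(\theta)-\Lambda .
\]
Also $\E h(\theta+U)^2\le h(\theta)^2+\sqrt n$. By \eqref{eq:riccati}, $h(\theta)^2-2nh'(\theta)=|\theta|-K_A\ell^2$. Using $\alpha^2\le\alpha$, the quantity to be bounded is at most
\[
n-(1-\alpha)D+\alpha\big\{-D+|\theta|+2Dh'(\theta)-K_A\ell^2+\Lambda+\sqrt n\big\}.
\]
Finally, $2h'\le K_A/\ell\le1$ and $D\ge|\theta|$. Hence, by concavity,
\[
-D+|\theta|+2Dh'(\theta)\le2|\theta|h'(\theta)\le2|h(\theta)|\le2\sqrt n .\qedhere
\]
\end{proof}

\subsection{Choice of the Unused Columns}

Let $\Gamma_i$ be the diagonal matrix whose diagonal is column $i$ of $H$. Note that $n\le m\le2n$.

\begin{lemma}\label{lem:B}
With probability $1-o(1)$, a uniformly random set $B$ of $d$ columns satisfies:
\begin{enumerate}
\item[(B1)] $|Q_{jk}|\le\delta/\ell$ for all $j,k$;
\item[(B2)] every principal submatrix of $Q$ of order at most $\ell^2/\delta$ has norm at most $\delta$;
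\item[(B3)] $\|H_B^\top\Gamma_i\Gamma_{i'}H_B\|\le d\sqrt\ell$ for all distinct $i,i'\notin B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:rip} with $r=2$ and with $r=\lfloor\ell^2/\delta\rfloor$. The expected maxima are, respectively,
\[
O\big(\ell^{-1}(\log n)^{-1/2}\big)=o(\delta/\ell)\qquad\text{and}\qquad O\big((\log n)^{-3/8}\big)=o(\delta).
\]
Markov's inequality gives (B1) and (B2).

For (B3), let $B'$ contain each column independently with probability $2d/m$. We can couple the two sets so that $B\subseteq B'$ with probability $1-o(1)$. Fix $i\ne i'$. Let $G$ be the matrix $H^\top\Gamma_i\Gamma_{i'}H$ with rows and columns $i,i'$ set to zero. Then $\|G\|\le m$, the diagonal of $G$ vanishes, and its entries are at most $8\sqrt m$ in absolute value by Lemma \ref{lem:paley}. Let $\Omega$ be an independent uniformly random subset of the columns. Padding submatrices with zeros,
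\[
G_{B',B'}=4\,\E_\Omega\,G_{B'\cap\Omega,\,B'\setminus\Omega}.
\]
Fix $\Omega$ and condition on $B'\setminus\Omega$. This set has at most $4d$ elements, except with probability at most $e^{-d/2}$. Let $\gamma_b$ be row $b$ of $G$ restricted to it. Then
\[
\|\gamma_b\|^2\le256\,md,\qquad \Big\|\sum_{b\in\Omega}\frac{2d}m\gamma_b\gamma_b^\top\Big\|\le2md .
\]
Apply Lemma \ref{lem:chernoff} to $\sum_{b\in B'\cap\Omega}\gamma_b\gamma_b^\top$ with $t=md\log^2n$. Including the exceptional event, we obtain $\Prob(\|G_{B'\cap\Omega,B'\setminus\Omega}\|>\sqrt t\,)\le m^{-10}$ for each $\Omega$. Therefore the random variable $\E_\Omega(\|G_{B'\cap\Omega,B'\setminus\Omega}\|-\sqrt t\,)_+$ has mean at most $m^{-9}$. Outside an event of probability $m^{-9}$, it follows that
\[
\|G_{B',B'}\|\le4(\sqrt t+1)\le d\sqrt\ell .
\]
A union bound over $i,i'$ completes the proof.
\end{proof}

\subsection{Analysis of the Correction}

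Fix a configuration and put
\[
\kappa=1+D/\ell^2,\qquad x=\ell^{-2}H_Nu,\qquad y=\ell^{-2}H_N\diag(\Delta)H_N^\top .
\]
Then $U=\sigma\ell^2x_J$ and $X_k/\ell^2=\sigma x_k+y_{Jk}$. Orthogonality of the columns and \eqref{eq:D} give
\begin{equation}\label{eq:norms}
Px=0,\qquad\|x\|^2\le2\ell^2,\qquad\max_j\sum_ky_{jk}^2\le2\kappa\ell,\qquad1\le\kappa\le2\ell .
\end{equation}
Functions are applied to vectors entrywise. Both $g(x)$ and $g'(x)$ are supported on
\[
I_0=\{k:|x_k|\ge2\varepsilon\},\qquad |I_0|\lesssim\ell^2 .
\]
The matrix $(y_{jk}^2)$ is symmetric and nonnegative, so its norm is at most its largest row sum. By (B1), the vector $\rho$ with entries $\rho_j=\sum_k|Q_{jk}|\,y_{jk}^2|x_k|$ satisfies
\begin{equation}\label{eq:schur}
\|\rho\|\lesssim\delta\kappa\ell .
\end{equation}
Since $g$ is odd, $V=\ell\clip(s^+_J+\sigma s^-_J)$, where
\[
s^+_j=\frac12\sum_kQ_{jk}\{g(x_k+y_{jk})-g(x_k-y_{jk})\},\qquad
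s^-_j=\frac12\sum_kQ_{jk}\{g(x_k+y_{jk})+g(x_k-y_{jk})\}.
\]

\begin{lemma}[The odd part]\label{lem:odd}
We have $\|s^--Qg(x)\|\lesssim\delta\kappa\ell$. Moreover, $s^-=s'+s''$ for some vectors with $\|s'\|\lesssim\delta\kappa\ell$ and $\|s''\|_\infty\lesssim\delta$.
\end{lemma}

\begin{proof}
For scalars $v,w$, the expression $\frac12\{g(v+w)+g(v-w)\}-g(v)$ vanishes at $v=0$. Its derivative in $v$ is at most $\|g'''\|_\infty w^2/2$ in absolute value. So it is $O(|v|w^2)$, and the first claim follows from \eqref{eq:schur}.

Let $I_1$ index the $\lceil\ell^2\rceil$ entries of $Qg(x)$ that are largest in absolute value. Since $|I_0\cup I_1|\le\ell^2/\delta$, (B2) shows that the restriction of $Qg(x)$ to $I_1$ has norm at most $\delta\|g(x)\|\lesssim\delta\ell$. Every entry outside $I_1$ is therefore $O(\delta)$. Take $s''$ to be the restriction of $Qg(x)$ to the complement of $I_1$.
\end{proof}

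\begin{lemma}[The even part]\label{lem:even}
The vector $\bar s=\min\{|s^+|,\ell^{1/4}\}$ satisfies $\|\bar s\|\lesssim\kappa\ell^{5/4}$.
\end{lemma}

\begin{proof}
Let $c=\varepsilon^2/24$. If $\kappa>c\sqrt\ell$, then $\|\bar s\|\le\sqrt m\,\ell^{1/4}\lesssim\kappa\ell^{5/4}$. Suppose from now on that $\kappa\le c\sqrt\ell$. We bound $\|s^+\|$ itself.

\medskip\noindent\emph{Large entries of $y$.} Let $\mathcal T$ be the set of pairs $j<k$ with $|y_{jk}|>\varepsilon$, and let $\Sigma=\sum_{\mathcal T}y_{jk}^2$. Extend $\Delta$ by zero to all columns. Then $\ell^2y_{jk}$ is the inner product of $\Delta$ with the vector $(H_{ji}H_{ki})_i$. These vectors have squared norm $m$. Two of them are orthogonal if their pairs share one index. If the pairs are disjoint, Lemma \ref{lem:paley} bounds the inner product by $8\sqrt m$ in absolute value. Their Gram matrix over $\mathcal T$ thus has norm at most $m+8\sqrt m\,|\mathcal T|$. Since $\|\Delta\|^2\le\kappa\ell^2$ and $|\mathcal T|\le\Sigma/\varepsilon^2$,
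\[
\Sigma\le\ell^{-4}\|\Delta\|^2\big(m+8\sqrt m\,|\mathcal T|\big)\le2\kappa\ell+\frac{12\kappa}{\varepsilon^2\sqrt\ell}\,\Sigma\le2\kappa\ell+\frac\Sigma2 .
\]
Hence $\Sigma\le4\kappa\ell$.

\medskip\noindent\emph{Linearization.} The expression $\frac12\{g(v+w)-g(v-w)\}-g'(v)w$ is $O(w^2)$, and it vanishes when $|v|,|w|\le\varepsilon$. It is therefore $O(|v|w^2+w^2\ind\{|w|>\varepsilon\})$. Define $s^{\rm lin}_j=\sum_kQ_{jk}y_{jk}g'(x_k)$. Using $Q_{jj}=0$, (B1) and $\|\cdot\|\le\|\cdot\|_1$,
\[
\|s^+-s^{\rm lin}\|\lesssim\|\rho\|+(\delta/\ell)\Sigma\lesssim\delta\kappa\ell .
\]

\medskip\noindent\emph{The linear term.} Put $\xi_i=H_B^\top\Gamma_ig'(x)$ and $\nu_i=\Gamma_iP\Gamma_ig'(x)=d^{-1}\Gamma_iH_B\xi_i$. The definition of $y$ gives
\[
s^{\rm lin}=\ell^{-2}\Big(\sum_{i\in N}\Delta_i\nu_i-\theta g'(x)\Big).
\]
The vector $\Gamma_ig'(x)$ is supported on $I_0$ and has norm $O(\ell)$. By (B2), $\|\xi_i\|^2\le2d\|g'(x)\|^2\lesssim d\ell^2$. Using (B3) for $i\ne i'$, we get
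\[
\|\nu_i\|^2=\frac m{d^2}\|\xi_i\|^2\lesssim\ell^3,\qquad
|\langle\nu_i,\nu_{i'}\rangle|\le\frac{d\sqrt\ell}{d^2}\|\xi_i\|\|\xi_{i'}\|\lesssim\ell^{5/2}.
\]
By \eqref{eq:D},
\[
\|s^{\rm lin}\|^2\lesssim\ell^{-4}\big(D\ell^3+D^2\ell^{5/2}+D^2\ell^2\big)\lesssim\kappa^2\ell^{5/2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:V}
Uniformly over configurations,
\[
\E[UV]=-\ell\,\E[Ug(U/\ell^2)]+O(\sqrt\delta\,\kappa\ell^2),\qquad \E V^2\lesssim\sqrt\delta\,\kappa\ell^2 .
\]
\end{proposition}

\begin{proof}
Averaging over $\sigma$ gives $\E[UV]=(n/m)\langle x,\tilde s\rangle$, where
\[
\tilde s=\tfrac12\{\clip(s^++s^-)-\clip(s^+-s^-)\}.
\]
For fixed $v$, the map $w\mapsto\frac12\{\clip(v+w)-\clip(v-w)\}-w$ is $1$-Lipschitz. It vanishes at $w=0$, and also whenever $|v|+|w|\le M$. Since $\|s''\|_\infty\le M/2$ and $M\le\ell^{1/4}$,
\[
|\tilde s_j-s^-_j|\le|s'_j|+|s''_j|\,\ind\{|s^+_j|>M/2\}\le|s'_j|+2|s''_j|\,\bar s_j/M .
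\]
Lemmas \ref{lem:odd} and \ref{lem:even} now give
\[
\|\tilde s-Qg(x)\|\lesssim\delta\kappa\ell+\delta\kappa\ell^{5/4}/M\lesssim\sqrt\delta\,\kappa\ell .
\]
Because $Px=0$,
\[
(n/m)\langle x,Qg(x)\rangle=-(n/m)\langle x,g(x)\rangle=-\ell\,\E[Ug(U/\ell^2)].
\]
The first claim follows from Cauchy--Schwarz and $\|x\|\lesssim\ell$.

For the second, $|V|/\ell\le\min\{|s^+_J|,M\}+|s^-_J|$ and $\min\{|s^+_j|,M\}^2\le M\bar s_j$. Hence
\[
\frac{\E V^2}{\ell^2}\lesssim\frac{M\|\bar s\|}{\sqrt m}+\frac{\|s'\|^2}m+\|s''\|_\infty^2
\lesssim\sqrt\delta\,\kappa+\frac{\delta^2\kappa^2}\ell+\delta^2\lesssim\sqrt\delta\,\kappa ,
\]
where the last step uses $1\le\kappa\le2\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:procedure}]
The columns of $H_N$ are orthogonal, so $\E U=0$ and $\E U^2=n-D$. The error is
\[
n(\hat\tau_\varepsilon-\tau)=U-(1-\varepsilon)h(X)+V .
\]
We have $\E h(X)^2\le\E|X|\le D+\sqrt n\le\kappa\ell^2$. Proposition \ref{prop:V} therefore gives $|\E[h(X)V]|\lesssim\delta^{1/4}\kappa\ell^2$. Combining the proposition with Lemma \ref{lem:airy} at $\alpha=1-\varepsilon$,
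\begin{align*}
n^2\,\E(\hat\tau_\varepsilon-\tau)^2\le{}& n-(1-\varepsilon)K_A\ell^2-\varepsilon D+3\sqrt n\\
&+\big\{\Lambda-2\ell\,\E[Ug(U/\ell^2)]\big\}+O\big(\delta^{1/4}(\ell^2+D)\big).
\end{align*}
For all real $v$,
\[
v^2\min\{K_A,|v|\}-2vg(v)\le3\varepsilon v^2 .
\]
Indeed, this holds for $|v|<3\varepsilon$ because $vg(v)\ge0$, and for $|v|\ge3\varepsilon$ because $K_A<2$. Taking $v=U/\ell^2$ bounds the term in braces by $3\varepsilon\,\E U^2/\ell\le3\varepsilon\ell^2$. For large $n$, the last term is at most $\varepsilon(\ell^2+D)$, and $3\sqrt n\le\varepsilon\ell^2$. The terms in $D$ cancel, leaving at most $n-(K_A-7\varepsilon)\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The procedure of Theorem \ref{thm:procedure} uses at most $n+2d\le n+n^{2/3}\log^5n$ splits, and $\varepsilon$ is arbitrary. The matching lower bound is $\fR_{n,m}\ge\fR_n^*$ together with \eqref{eq:airy}.
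\end{proof}

\section{Proofs for Section \ref{sec:count}}

Write $L=\ell^2$ and $\psi_n(x)=x-nf_n(x)$ for $x\in\{-n,-n+2,\dots,n\}$. By assumption, $n^2$ times the maximum risk under \BRE\ is at most $n-(K_A-o(1))L$. Binary configurations with $u=0$ have $X=\theta$, so $|\psi_n|\le\sqrt n$ for large $n$.

On the grid $\{x/L:x\equiv n \bmod 2\}$, define $\eta_n(x/L)=\psi_n(x)/\ell$, with value $0$ when $|x|>n$. Then $|\eta_n|\le\sqrt\ell$. Extend $\eta_n$ to a step function on $\mathbb R$. Let $\langle F\rangle_n$ denote $2/L$ times the sum of $F$ over the grid, and write $\omega_t=\omega(\cdot-t)$.

\begin{lemma}[The Airy shrinkage is forced]\label{lem:forced}
The functions $\eta_n$ converge to $h_A$ weakly in $L^2$ on every bounded interval. For each smooth, compactly supported $\omega\ge0$, there is a constant $C_\omega$ such that, for large $n$,
\begin{equation}\label{eq:growth}
\langle\eta_n^2\omega_t\rangle_n\le C_\omega(1+|t|)\qquad\text{for all }|t|\le\ell^{3/4}.
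\end{equation}
\end{lemma}

\begin{proof}
Let $b=\max\{|v|:v\in\supp\omega_t\}$, $T=\lceil bL\rceil=o(n)$ and $r=n-T$. For each integer $\theta\equiv T\bmod2$ with $|\theta|\le T$, there is a binary configuration with exactly $T$ nonzero effects, summing to $\theta$. Under \BRE, its error $U$ is a sum of $r$ independent signs. With $\zeta=U/L$, the risk bound reads
\[
\E\,\eta_n(\theta/L+\zeta)^2-2\ell\,\E[\zeta\eta_n(\theta/L+\zeta)]\le b-K_A+o(1).
\]
Multiply by $(2/L)\omega_t(\theta/L)$ and sum over $\theta$. This gives
\[
\big\langle\eta_n^2\,\E\omega_t(\cdot-\zeta)\big\rangle_n-2\big\langle\eta_n\,\ell\,\E[\zeta\omega_t(\cdot-\zeta)]\big\rangle_n\le(b-K_A)\int\omega+o(1+b).
\]
The variable $\zeta$ is symmetric, with $\E\zeta^2=r/(n\ell)$ and $\E\zeta^4\le3/\ell^2$. Taylor's formula with integral remainder gives, uniformly in $t$,
\[
\E\omega_t(\cdot-\zeta)\ge\omega_t-C\ell^{-1}\ind_{\supp\omega_t},\qquad
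\Big\langle\big|\ell\,\E[\zeta\omega_t(\cdot-\zeta)]+\tfrac rn\omega_t'\big|\Big\rangle_n\le C\ell^{-1}.
\]
Here and below, $C$ depends only on $\omega$. Since $|\eta_n|\le\sqrt\ell$,
\begin{equation}\label{eq:weak}
\langle\eta_n^2\omega_t\rangle_n+\frac{2r}n\langle\eta_n\omega_t'\rangle_n\le(b-K_A)\int\omega+o(1+b)+C\ell^{-1}\langle\eta_n^2\ind_{\supp\omega_t}\rangle_n .
\end{equation}
The last term is $O(1)$. Also $(\omega')^2\le2\|\omega''\|_\infty\omega$, so $|\langle\eta_n\omega_t'\rangle_n|\le C\langle\eta_n^2\omega_t\rangle_n^{1/2}$. This proves \eqref{eq:growth}.

In particular, $\eta_n$ is bounded in $L^2$ on bounded intervals. The last term of \eqref{eq:weak} is thus $o(1)$ when $t=0$. By weak lower semicontinuity, any weak subsequential limit $\eta$ satisfies $\int(\eta^2\omega+2\eta\omega')\le(b-K_A)\int\omega$. Splitting $\omega$ by finer and finer partitions of unity yields
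\[
\int(\eta^2\omega+2\eta\omega')\le\int(|v|-K_A)\,\omega(v)\,dv .
\]
By \eqref{eq:growth}, $\int_t^{t+1}\eta^2=O(1+|t|)$. We may therefore take $\omega=\phi_A^2$, by truncation and mollification. Then $\omega'=-h_A\phi_A^2$, and \eqref{eq:riccati} gives
\[
\int(\eta-h_A)^2\phi_A^2\le\int(h_A^2+|v|-K_A)\phi_A^2=-2\int(h_A\phi_A^2)'=0 .
\]
Every subsequential limit therefore equals $h_A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
\emph{Lower bound.} Fix $\varepsilon>0$ and a smooth probability density $\omega$ supported in $[-\varepsilon,\varepsilon]$. Put $F_n(t)=\langle\eta_n\omega_t\rangle_n$. By Lemma \ref{lem:forced} and \eqref{eq:hfacts},
\[
F_n'(t)\to\int h_A'\,\omega_t\le K_A/2 .
\]
The convergence is uniform on bounded intervals, because $F_n''$ is uniformly bounded there. Moreover $|F_n(t)|\le C(1+|t|)^{2/3}$ for all $t$. This follows from \eqref{eq:growth} when $|t|\le\ell^{3/4}$, and from $|\eta_n|\le\sqrt\ell$ otherwise. Together these facts give
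\begin{equation}\label{eq:slope}
F_n(t)-F_n(-t)\le(K_A+o(1))\,t\qquad\text{uniformly in }t>0 .
\end{equation}

Now take any design with at most $m$ splits. Let $T=\lceil\varepsilon L\rceil$ and $r=n-T$, and define a prior as follows. Draw an integer $\theta\equiv T\bmod2$ with probability proportional to $\omega(\theta/L)$. Give the first $T$ units effects $\pm1$ summing to $\theta$. For the other units set $\Delta_i=0$ and $u_i=\sigma'a_i'$, where $a'$ is an independent draw from the design and $\sigma'$ is an independent fair sign.

Under this prior, $U=\sigma'\sum_{i>T}a_ia_i'$ is symmetric and independent of $\theta$. It satisfies
\[
\E U^2=\sum_{i,i'>T}(\E a_ia_{i'})^2\ge r,\qquad p_0:=\Prob(|U|=r)\ge1/m .
\]
The second bound holds because $a$ and $a'$ give the same split with probability at least $1/m$. We also have $\E[\psi_n(\theta+U)\mid U]=c_n\ell F_n(U/L)$, where the normalizing constant $c_n$ tends to $1$. Use symmetry and \eqref{eq:slope} on $\{|U|<r\}$, and $|\psi_n|\le\sqrt n$ on $\{|U|=r\}$. For some $\beta_n=(K_A+o(1))/\ell$, this gives
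\[
2\E[U\psi_n(\theta+U)]\le\beta_n(\E U^2-p_0r^2)+2\sqrt n\,rp_0 .
\]
Hence $n^2$ times the average risk is
\begin{align*}
\E\big(U-\psi_n(\theta+U)\big)^2&\ge(1-\beta_n)\,\E U^2+p_0r^2\big(\beta_n-2\sqrt n/r\big)\\
&\ge n-\big\{\varepsilon+(1-1/\lambda)K_A+o(1)\big\}L .
\end{align*}
Letting $\varepsilon\downarrow0$ proves the lower bound.

\medskip\noindent\emph{Upper bound.} Take a Paley matrix $H$ of order $m'\le m$ with $m'/n\to\lambda$. By Lemma \ref{lem:rip}, there is a set $N$ of $n$ columns such that $\|H_{I,N}\|^2\le(1+o(1))n$ uniformly over sets $I$ of at most $n^{4/5}$ rows. Use the mirror design of $H_N$. Since $\|H_Nu\|^2\le m'n$, only $O(n^{3/4})$ entries of $H_Nu$ exceed $n^{5/8}$ in absolute value. Thus $\E[U^2;|U|>n^{5/8}]\le(1+o(1))n^2/m'$, and
\[
\Lambda\le(1+o(1))\frac{K_An^2}{\ell m'}+n^{5/8}=\Big(\frac{K_A}\lambda+o(1)\Big)\ell^2 .
\]
Lemma \ref{lem:airy} with $\alpha=1$ completes the proof.
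\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
If $m_n/n\to\infty$, the upper bound of Theorem \ref{thm:count} applies for every fixed $\lambda$, and we let $\lambda\to\infty$.

Conversely, suppose $f_n(X)$ is second-order minimax under some designs. As in \cite{sdt}, fix $\Delta\in\{-1,0,1\}^n$ and give the units with $\Delta_i=0$ independent fair signs $u_i$. Then $X$ has the same law as under \BRE, whatever the design. So $f_n(X)$ is also second-order minimax under \BRE. If $m_n\le\lambda n$ along a subsequence, for some finite $\lambda>1$, the lower bound of Theorem \ref{thm:count} along that subsequence gives a contradiction.
\end{proof}

\section{Miscellaneous Lemmas}

We collect the known results used above. Let $p\equiv3\bmod4$ be prime, and let $\chi$ be its quadratic character, with $\chi(0)=0$. The \emph{Paley matrix} of order $m=p+1$ is $H=\Id+S$, indexed by $\mathbb F_p\cup\{\infty\}$. Here $S_{ji}=\chi(j-i)$, $S_{\infty i}=1$ and $S_{j\infty}=-1$ for finite $i,j$, and $S_{\infty\infty}=0$.

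\begin{lemma}[Paley matrices]\label{lem:paley}
The matrix $H$ is Hadamard. The entrywise product of any four distinct columns, or of any four distinct rows, has sum at most $8\sqrt m$ in absolute value. For all large $t$, there is a Paley matrix with order in $[t,\,t+t^{5/8}+1]$.
\end{lemma}

\begin{proof}
The first claim is from \cite{paley}. Up to a sign and an error of at most $5$, each sum in the second claim equals $\sum_{v\in\mathbb F_p}\chi(q(v))$ for a squarefree polynomial $q$ of degree $3$ or $4$. Weil's bound \cite[Theorem 5.41]{ln} shows that this is at most $3\sqrt p$ in absolute value. The last claim holds because $[t,t+t^{5/8}]$ contains a prime congruent to $3$ modulo $4$ for all large $t$; see \cite{pps,bhp}, where shorter intervals are obtained.
\end{proof}

\begin{lemma}[Restricted isometry, {\cite[Theorem 3.4]{rv}}]\label{lem:rip}
There is an absolute constant $C$ with the following property. Let $H$ be a Hadamard matrix of order $m$, and let $B$ be a uniformly random set of $d$ columns. If $r\ge2$, $\gamma\in(0,1)$ and $d\ge C\gamma^{-2}r\log^4m$, then
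\[
\E\max_{|I|\le r}\big\|d^{-1}H_{I,B}H_{I,B}^\top-\Id\big\|\le\gamma .
\]
\end{lemma}

\begin{lemma}[Matrix Chernoff bound, {\cite[Section 5]{tropp12}}]\label{lem:chernoff}
Let $W_b$ be finitely many independent positive semidefinite random matrices of dimension at most $m$. Suppose $\|W_b\|\le R$ and $\|\sum_b\E W_b\|\le\mu$. Then for $t\ge e\mu$,
\[
\Prob\Big(\Big\|\sum_bW_b\Big\|\ge t\Big)\le m\,(e\mu/t)^{t/R}.
\]
\end{lemma}

\end{document}
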